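# Reusing the sample after feature selection: a Gaussian comparison theorem for multi-stage linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies discriminant rules that select features and then refit on the same observations. The data are two normal samples of equal size with a common covariance matrix. We consider any sequence of $L$ convex programs of penalized least-squares type, each chosen in the light of the earlier solutions. On runs with unique, nondegenerate solutions, the joint law of the solutions and the entire sample covariance matrix is bounded in terms of an explicit planted model, in which every program sees only the population covariance and a few Gaussian vectors. No condition on the dimension, sparsity or eigenvalues is needed.

The comparison gives a finite-sample approximation to the misclassification rate after refitting on as many as $(1-\epsilon)n$ selected features, with an error that depends on one explicit conditioning number. For repeated covariance blocks, independent identically distributed signal blocks and dimension proportional to $n$, it gives the exact limiting error of two-stage LDA with a Lasso first stage. Under a nondegeneracy condition, it does the same for reweighted versions with more stages. A linear programming first stage is not covered.

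## 1. Introduction

When there are many more features than observations, Fisher's rule can be as poor as guessing (Bickel and Levina, 2004), and some features must be discarded. A common strategy is to solve an $l_1$ problem, keep the features with the largest coefficients, and apply classical linear discriminant analysis (LDA) to them. Observations are scarce, so both steps use the same sample. The literature offers two approaches to the analysis of such rules.

The first relies on sparsity. Direct estimators of the discriminant direction were proposed by Cai and Liu (2011), Mai et al. (2012) and Fan et al. (2012). Kolar and Liu (2015) studied their selection properties, and Cai and Zhang (2019) obtained minimax rates. Following the Gauss–Dantzig selector of Candès and Tao (2007), Wang et al. (2013) added a refitting step and called the result two-stage LDA (TLDA). They showed that TLDA recovers the true support when it has $p_0=o(\sqrt{n/\log p})$ elements and its coefficients are large enough, and they posed the problem of allowing a larger $p_0$. Exact recovery makes the reuse of the sample harmless. Without it, one usually controls all small submodels at once, as Belloni and Chernozhukov (2013) did for regression. This gives rates, and it requires $p_0\log(p/p_0)$ to be small compared with $n$.

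The second approach gives exact errors when the number of selected features is proportional to $n$. The comparison inequality of Gordon (1988) reduces one convex program with Gaussian data to a simpler one (Stojnic, 2013; Thrampoulidis et al., 2015). Miolane and Montanari (2021) and Celentano et al. (2023) described the Lasso in this way, and Wang et al. (2020) analysed thresholded estimators without refitting. A second program is harder to treat, because it depends on the data through the first solution, often discontinuously. Chandrasekher et al. (2023) avoided this dependence by drawing a new sample at each iteration. The closest earlier result is the conditional Gordon inequality of Celentano and Montanari (2021). It compares optimal values and is used to describe two regressions on one design.

In this work, we describe what is left of the sample after a convex program has been solved. Apart from one rank-one term, the sample covariance matrix behaves like a fresh Wishart matrix, and this remains true when the step is repeated. Theorem 2.1 makes the statement precise for every covariance matrix, every dimension and every Borel event, on runs with unique and nondegenerate solutions. Theorem 2.2 uses it to approximate the error of the refitted rule when $p_0\le(1-\epsilon)n$, with no restriction on $p$ and an accuracy governed by one conditioning number. Theorem 2.3 computes the limit for block-diagonal covariance when $p_0$, $n$ and $p$ are proportional. To our knowledge, this is the first exact error formula for $l_1$ selection followed by refitting on the same sample in that regime.

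Several ingredients are borrowed. Each planted stage is Gordon's auxiliary problem. Revealing a Gaussian matrix along adaptively chosen directions is the technique of Bolthausen (2014) and Bayati and Montanari (2011), who used it for explicit iterations. Changing variables from the data to a solution and its subgradient is due to Zhou (2014) and Tian Harris et al. (2016). Comparison with a planted model is familiar from Achlioptas and Coja-Oghlan (2008). The step that makes the method work for chained programs is a polynomial moment bound on the Jacobian, which controls the bias left in the unrevealed part of the matrix.

The paper is arranged as follows. Section 2 gives the planted model and the three theorems. Section 3 works out examples, and Section 4 discusses the limits of the results. The proofs are collected in the Appendix.

## 2. Methods

We observe $n/2$ independent vectors from each of $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, where $\Sigma$ is positive definite. Put $\mu_d=(\mu_1-\mu_2)/2$ and $\Delta_p=\mu_d^T\Sigma^{-1}\mu_d$. Let $\hat\mu_a$ and $\hat\mu_d$ be half the sum and half the difference of the sample means, and let $S_n$ be the pooled covariance matrix with divisor $n$. These three statistics are independent, with
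$$\hat\mu_d\sim N_p(\mu_d,\Sigma/n),\qquad nS_n\sim W_p(n-2,\Sigma).$$
We write $|\cdot|$ for the Euclidean or operator norm, and $x_+=\max(x,0)$. The symbols $\phi$ and $\Phi$ denote the standard normal density and distribution function.

An *$L$-stage procedure*, with $1\le L\le n-2$, computes
$$\hat\beta_l=\arg\min_{\beta\in R^p}\Big\{\tfrac12\beta^TS_n\beta+h_l(\beta)\Big\},\qquad l=1,\dots,L. \tag{1}$$
Here $h_l$ is a closed proper convex function, which may take the value $+\infty$. It may depend in any jointly measurable way on $\hat\mu_d$ and on the earlier pairs $(\hat\beta_i,S_n\hat\beta_i)$, $i<l$. For example,
$$h_1(\beta)=\tfrac12(1-\hat\mu_d^T\beta)^2+\lambda|\beta|_1 \tag{2}$$
gives the Lasso discriminant of Mai et al. (2012).

Let $B=(\hat\beta_1,\dots,\hat\beta_L)$. We call the run *regular* if each program in (1) has a unique minimizer and $B^TS_nB$ is nonsingular. Regularity can be checked from the data.

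The following algorithm builds the solutions first and the covariance matrix afterwards.

**Algorithm 1** (the planted model). Draw $\hat\mu_d$ and set $\Gamma_0=\Sigma$. For $l=1,\dots,L$:

1. Form $h_l$ from $\hat\mu_d$ and the pairs $(\beta_i^*,\sum_{j\le i}\zeta_j\zeta_j^T\beta_i^*)$, $i<l$.
2. Draw $\xi_l\sim N_p(0,\Gamma_{l-1})$ and put
$$s_l(\beta)=n^{-1/2}\big\{(n-1-l)^{1/2}(\beta^T\Gamma_{l-1}\beta)^{1/2}+\xi_l^T\beta\big\}.$$
3. Minimize
$$\tfrac12\sum_{i<l}(\zeta_i^T\beta)^2+\tfrac12s_l(\beta)_+^2+h_l(\beta).$$
If there is a minimizer with $s_l>0$, it is unique, and we call it $\beta_l^*$. Otherwise the algorithm fails.
4. Set $\zeta_l=\nabla s_l(\beta_l^*)$ and
$$\Gamma_l=\Gamma_{l-1}-\frac{\Gamma_{l-1}\beta_l^*\beta_l^{*T}\Gamma_{l-1}}{\beta_l^{*T}\Gamma_{l-1}\beta_l^*}.$$

If no stage fails, draw $W'\sim W_p(n-2-L,\Gamma_L)$ and return
$$B^*=(\beta_1^*,\dots,\beta_L^*),\qquad S^*=\sum_{l=1}^L\zeta_l\zeta_l^T+W'/n.$$

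By construction, $\zeta_i^T\beta_l^*=0$ for $i>l$, and $W'\beta_l^*=0$. Hence $S^*\beta_l^*$ is the gradient of the first two terms in step 3, and $\beta_l^*$ solves (1) with $S^*$ in place of $S_n$. Our main result compares this artificial run with the real one.

**Theorem 2.1.** *For every $n,p,\mu_d,\Sigma$, every $L$-stage procedure and every Borel set $\mathcal E$,*
$$P\{\text{regular},\ (\hat\mu_d,B,S_n)\in\mathcal E\}\le(3n)^{2L^2}\,P\{\text{no failure},\ (\hat\mu_d,B^*,S^*)\in\mathcal E\}^{1/2}. \tag{3}$$

**Remark 2.1.** The factor in (3) does not involve $p$ or $\Sigma$. An event of probability $e^{-cn}$ in the planted model remains exponentially unlikely on regular runs as long as $L^2\log n=o(n)$. The event may involve supports, ranks and any other discontinuous function of the solutions. It may also involve the whole matrix $S_n$, so any later use of the sample is covered.

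We next add the refitting step. Let $\mathcal A\subset\{1,\dots,p\}$ be chosen from $(\hat\mu_d,B,S_nB)$, and write $p_0=|\mathcal A|$ and $\kappa_n=p_0/n$. In TLDA, $\mathcal A$ indexes the $p_0$ largest absolute coordinates of the last solution. The final rule assigns $X$ to class 1 when
$$(X-\hat\mu_a)_{\mathcal A}^T\{(S_n)_{\mathcal A\mathcal A}\}^{-1}(\hat\mu_d)_{\mathcal A}>0.$$
Denote its misclassification rate, given the sample, by $R_{\mathcal A}$.

On a regular run with $1\le p_0<n$, define
$$\Gamma=\Sigma-\Sigma B(B^T\Sigma B)^{-1}B^T\Sigma,\qquad \bar S=S_nB(B^TS_nB)^{-1}B^TS_n+(1-\kappa_n)\Gamma.$$
The matrix $\bar S$ is positive definite. Let $\bar\beta$ equal $(\bar S_{\mathcal A\mathcal A})^{-1}(\hat\mu_d)_{\mathcal A}$ on $\mathcal A$ and zero elsewhere, and put
$$\bar\rho=\frac{\mu_d^T\bar\beta}{\big\{\bar\beta^T\Sigma\bar\beta+\frac{\kappa_n}{1-\kappa_n}\bar\beta^T\Gamma\bar\beta\big\}^{1/2}},\qquad K=\lambda_{\max}\{(\bar S_{\mathcal A\mathcal A})^{-1}\Sigma_{\mathcal A\mathcal A}\}. \tag{4}$$
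These quantities depend on $S_n$ only through $B$ and $S_nB$.

**Theorem 2.2.** *For each $\epsilon\in(0,1)$ there are constants $c,C>0$, depending only on $\epsilon$, with the following property. Suppose that $\delta=L\sqrt{\log n/n}\le c$. Outside an event of probability $2/n$, every regular run with $1\le p_0\le(1-\epsilon)n$ satisfies both statements below.*

*(1) All but at most $2L$ eigenvalues of $(\Sigma_{\mathcal A\mathcal A})^{-1}(S_n)_{\mathcal A\mathcal A}$ have square roots within $C\delta$ of the interval $[1-\sqrt{\kappa_n},\,1+\sqrt{\kappa_n}]$.*

*(2) The matrix $(S_n)_{\mathcal A\mathcal A}$ is invertible, and*
$$|R_{\mathcal A}-\Phi(-\bar\rho)|\le C\{(1+K)(1+\Delta_p)\}^{1/2}\delta. \tag{5}$$

**Remark 2.2.** The interval in part (1) is the one for a set chosen before seeing the data. Thus, however large $p$ is, selection pushes at most $2L$ eigenvalues appreciably outside it. If the columns of $B$ are deleted, (4) becomes the classical Deev–Raudys formula for a fixed set (see Raudys and Young, 2004). Reusing the sample changes that formula in two ways. The sample covariance must be kept exactly along the columns of $B$. Also, the inflation factor $\kappa_n/(1-\kappa_n)$ applies only to the part of $\bar\beta$ that is $\Sigma$-orthogonal to those columns.

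To obtain a deterministic limit, we specify a model. Let $p=qd$ with $d$ fixed, and assume
$$q/n\to\gamma\in(0,\infty),\qquad p_0/n\to\kappa\in(0,1),\qquad \Sigma=I_q\otimes\Lambda, \tag{6}$$
where $\Lambda$ is a fixed positive definite $d\times d$ matrix. The $q$ blocks of $\sqrt n\mu_d$ are independent copies of a bounded random vector $M$. For fixed $L$, take
$$h_l(\beta)=\tfrac12(1-\hat\mu_d^T\beta)^2+n^{-1/2}\sum_{j=1}^p\omega_l(\sqrt n\hat\beta_{l-1,j})|\beta_j|. \tag{7}$$
Here $\omega_1$ is a constant $\alpha>0$, and the other $\omega_l$ are nonnegative, bounded and Lipschitz. Let $\mathcal A$ index the $p_0$ largest absolute coordinates of $\hat\beta_L$, with ties broken by index.

Let $Z_0,\dots,Z_L$ be independent $N_d(0,\Lambda)$ vectors, independent of $M$. Let $\mathcal H$ be the space of square integrable $R^d$-valued functions of these variables and $M$, with inner product $\langle v,w\rangle=\gamma E\,v^T\Lambda w$ and norm $\|\cdot\|$. Put
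$$m=\Lambda^{-1}M,\qquad g_l=\Lambda^{-1}Z_l,\qquad \hat m=m+g_0.$$
Recursively, let $\Pi_{l-1}$ be the projection onto the orthogonal complement of $v_1,\dots,v_{l-1}$, and set $\sigma_l(v)=\|\Pi_{l-1}v\|+\langle g_l,\Pi_{l-1}v\rangle$. Let $v_l$ minimize
$$\tfrac12(1-\langle\hat m,v\rangle)^2+\tfrac12\sum_{i<l}\langle z_i,v\rangle^2+\tfrac12\sigma_l(v)_+^2+\gamma E\sum_{j=1}^d\omega_l(v_{l-1,j})|v^{(j)}|, \tag{8}$$
where $v^{(j)}$ and $v_{l-1,j}$ are the $j$th coordinates of $v$ and $v_{l-1}$. Then define
$$u_l=\Pi_{l-1}v_l/\|\Pi_{l-1}v_l\|,\qquad z_l=u_l+\Pi_{l-1}g_l.$$

**Condition (N).** Each program (8) has a minimizer with $\sigma_l(v_l)>0$, and some $\theta>0$ satisfies
$$\gamma\sum_jP(|v_{L,j}|>\theta)=\gamma\sum_jP(|v_{L,j}|\ge\theta)=\kappa.$$

Let $\bar v$ minimize
$$\tfrac12\sum_{l\le L}\langle z_l,v\rangle^2+\tfrac12(1-\kappa)\|\Pi_Lv\|^2-\langle\hat m,v\rangle$$
among those $v$ whose $j$th coordinate vanishes whenever $|v_{L,j}|\le\theta$. Define
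$$\rho=\frac{\langle m,\bar v\rangle}{\big\{\|\bar v\|^2+\frac{\kappa}{1-\kappa}\|\Pi_L\bar v\|^2\big\}^{1/2}}. \tag{9}$$

**Theorem 2.3.** *Consider the model (6) and the procedure (7).*

*(1) Under Condition (N), $P\{\text{regular},\ |R_{\mathcal A}-\Phi(-\rho)|>\varepsilon\}\to0$ for every $\varepsilon>0$.*

*(2) Let $L=1$. Then (8) has a minimizer with $\sigma_1(v_1)>0$, and $\kappa_1=\gamma\sum_jP(v_{1,j}\ne0)$ is positive. For every $\kappa<\min(1,\kappa_1)$, Condition (N) holds and*
$$R_{\mathcal A}\to\Phi(-\rho)\quad\text{in probability.}$$

Part (2) covers TLDA with the first stage (2), for every $\alpha=\sqrt n\lambda>0$ and every ratio $p/n$. It uses no lower bound on the nonzero coefficients, and it allows $p_0$ to be of order $n$.

## 3. Examples

We first make the two-stage limit explicit for independent features, so that $L=d=\Lambda=1$. Let $\eta(x)=\operatorname{sign}(x)(|x|-\alpha)_+$, and put
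$$r_1=1-\langle\hat m,v_1\rangle,\qquad r_2=\sigma_1(v_1),\qquad x=r_1(M+Z_0)-r_2Z_1.$$
The optimality condition for (8) gives $v_1=\eta(x)/c_1$, where $c_1=r_2/\|v_1\|$. Gaussian integration by parts gives
$$\gamma EZ_0\eta(x)=r_1\kappa_1,\qquad \gamma EZ_1\eta(x)=-r_2\kappa_1,\qquad \kappa_1=\gamma P(|x|>\alpha).$$
Substituting these into the definitions of $r_1$ and $r_2$, we find $c_1=1-\kappa_1$ and
$$\gamma E\eta(x)^2=r_2^2,\qquad \gamma EM\eta(x)=1-\kappa_1-r_1.$$

Now choose $\vartheta$ with $\gamma P(|x|>\vartheta)=\kappa$, and put $u=\eta(x)/r_2$. Then $(1-\kappa)\bar v$ equals
$$V=\{M+Z_0-a(u+Z_1)+bu\}\,I(|x|>\vartheta),$$
where $a$ and $b$ solve the two linear equations
$$(1-\kappa)a=\gamma E(u+Z_1)V,\qquad b=\gamma EuV.$$
The limiting error of TLDA is therefore
$$\Phi\left(-\frac{\sqrt{1-\kappa}\;\gamma EMV}{(\gamma EV^2-\kappa b^2)^{1/2}}\right). \tag{10}$$
Since $r_2>0$, features with $M=0$ are selected with positive probability. An argument based on exact support recovery could not produce (10).

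Theorems 2.1 and 2.2 also apply to regular runs of many other procedures. The adaptive Lasso (Zou, 2006) with weights taken from an earlier stage, reweighted $l_1$ minimization in penalized form (Candès et al., 2008) and local linear approximation of concave penalties (Zou and Li, 2008) all have the form (1). So does an iteration that selects a set from the current coefficients and gradient and then refits on it, because $h_l$ may be infinite outside the selected coordinates.

Finally, the proof of Theorem 2.1 uses only the Wishart law. For least-squares regression with jointly normal covariates and response, apply it to their joint sample covariance matrix, and let $h_l$ fix the last coordinate at $-1$. This gives the same comparison for multi-stage regression.

## 4. Discussions

We have shown that, on regular runs, each convex stage uses up a rank-one part of the sample covariance matrix and leaves the rest nearly fresh. This allows the number of features in two-stage LDA to grow in proportion to the sample size, and it gives the resulting error.

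The results have several limits. Wang et al. (2013) use the linear program of Cai and Liu (2011) as their first stage. That program is not of the form (1), and we do not prove the comparison for it. Normality is essential to our proof. A stage may see $S_n$ only through its quadratic term and the earlier products $S_n\hat\beta_i$, which excludes standardization by sample variances and cross-validated tuning. For $L\ge2$, Theorem 2.3 assumes Condition (N) and concerns regular runs only. We have not tried to optimize the factor or the square root in (3).

## Appendix A: Proofs

We use two standard facts, together with the area formula for locally Lipschitz maps (Evans and Gariepy, 1992, Section 3.3).

**(F1)** Let $W\sim W_k(\nu,I)$, let $u$ be a unit vector, and write $\zeta=Wu/(u^TWu)^{1/2}=\chi u+\zeta_\perp$. Then $\chi$, $\zeta_\perp$ and $W-\zeta\zeta^T$ are independent, with laws $\chi_\nu$, $N(0,I-uu^T)$ and $W_k(\nu-1,I-uu^T)$. A principal minor of $W$ of order $j\le\nu$ is a product of independent $\chi^2_\nu,\dots,\chi^2_{\nu-j+1}$ variables, and larger minors vanish. If $k\le\nu$ and $z\sim N_k(0,I)$ is independent of $W$, then $z^TW^{-1}z$ is a ratio of independent $\chi^2_k$ and $\chi^2_{\nu-k+1}$ variables (Muirhead, 1982, Section 3.2).

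**(F2)** With probability at least $1-2e^{-x^2/2}$, all singular values of an $a\times b$ standard normal matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ (Davidson and Szarek, 2001, Theorem II.13).

### A.1. A lemma for one stage

Let $\Pi$ be the orthogonal projection onto a subspace $\mathcal V$ of $R^p$. Let $H$ be closed, proper and convex, and strictly convex along every line whose direction lies in $\mathcal V^\perp$. When $\Pi\beta\ne0$, write $u=\Pi\beta/|\Pi\beta|$ and $\Pi_\beta=\Pi-uu^T$. Fix an integer $\nu\ge1$ and put $t=\sqrt\nu$. We compare two experiments.

*Real experiment.* Let $W\sim W_p(\nu,\Pi)$. Let $\Omega$ be the event that $\frac12\beta^TW\beta+H(\beta)$ has a unique minimizer $\hat\beta$ and that $W\hat\beta\ne0$. On $\Omega$, put $\hat\zeta=W\hat\beta/(\hat\beta^TW\hat\beta)^{1/2}$ and $\hat W=W-\hat\zeta\hat\zeta^T$.

*Planted experiment.* Let $g\sim N_p(0,\Pi)$ and $s(\beta)=t|\Pi\beta|+g^T\beta$. Let $\Omega^*$ be the event that $\frac12s(\beta)_+^2+H(\beta)$ has a minimizer $\beta^*$ with $s(\beta^*)>0$. On $\Omega^*$, put $\zeta^*=\nabla s(\beta^*)$ and draw $W^*\sim W_p(\nu-1,\Pi_{\beta^*})$.

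**Lemma A.1.** *On $\Omega^*$ the minimizer is unique. For every integer $\tau\ge2$ and every Borel function $\psi$ with values in $[0,1]$,*
$$E[\psi(\hat\beta,\hat\zeta,\hat W);\Omega]\le2\sqrt{\pi\nu}\,(3\nu)^{\tau-1}\,E[\psi(\beta^*,\zeta^*,W^*);\Omega^*]^{1-1/\tau}. \tag{A.1}$$

*Proof.* **Step 1: uniqueness.** At a point where $s>0$, put $\zeta=tu+g$ and $\chi=\zeta^Tu=s/|\Pi\beta|>0$. The gradient and Hessian of $\frac12s^2$ are
$$(\zeta^T\beta)\zeta\qquad\text{and}\qquad\zeta\zeta^T+\chi t\,\Pi_\beta. \tag{A.2}$$
This Hessian is positive definite on $\mathcal V$. Hence any other minimizer has the same projection on $\mathcal V$ as $\beta^*$, and the strict convexity of $H$ along $\mathcal V^\perp$ shows that it equals $\beta^*$. The same argument applies after a linear function is added to $H$.

**Step 2: the Jacobian.** Fix $\beta$ with $\Pi\beta\ne0$, a vector $\zeta$, and a symmetric matrix $J$ with $0\preceq J\preceq I$. For symmetric $Y$ whose range lies in that of $\Pi_\beta$, define
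$$D(Y)=\det\{(\zeta\zeta^T+Y)J+I-J\}.$$
We claim that, in some orthonormal basis of the range of $\Pi_\beta$,
$$D(Y)=\sum_{\mathcal I}c_{\mathcal I}\det Y_{\mathcal I\mathcal I},\qquad c_{\mathcal I}\ge0, \tag{A.3}$$
where $\mathcal I$ runs over subsets of the basis, and the basis and coefficients do not depend on $Y$.

Suppose first that $0\prec J\prec I$. Then $D(Y)=\det J\,\det(Y+Q)$ with $Q=\zeta\zeta^T+J^{-1}-I\succ0$. Take the Schur complement of $Q$ onto the range of $\Pi_\beta$, diagonalize it, and expand the determinant. This gives (A.3). For general $J$, pass to the limit along a subsequence. This is possible because the set of bases is compact and $\sum c_{\mathcal I}=D(\Pi_\beta)$ stays bounded.

Let $W'\sim W_p(\nu-1,\Pi_\beta)$. For $k\ge1$,
$$E(\chi^2_k/k)^\tau=\prod_{i<\tau}(1+2i/k)\le e^{\tau(\tau-1)/k}.$$
Also $\sum_{k<\nu}1/k\le\log(3\nu)$. By (F1), the $L^\tau$ norm of each principal minor of $W'$ is therefore at most $(3\nu)^{\tau-1}$ times its mean. Minkowski's inequality and (A.3) give
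$$\{ED(W')^\tau\}^{1/\tau}\le(3\nu)^{\tau-1}ED(W'). \tag{A.4}$$

We next bound the mean. A minor of order $j\le\nu-1$ has mean $(\nu-1)!/(\nu-1-j)!$. Let $f_\nu$ be the density of $\chi_\nu$. The duplication formula for the gamma function gives, for $\chi>0$,
$$f_{\nu+1}(t)f_\nu(\chi)\frac{(\nu-1)!}{(\nu-1-j)!}=2t\,\phi(\chi-t)(\chi t)^j\cdot\frac{e^{-\chi t}(\chi t)^{\nu-1-j}}{(\nu-1-j)!}.$$
The last factor is a Poisson probability, so it is at most one. The Stirling bound $\Gamma(x+\frac12)\le\sqrt{2\pi}(x/e)^x$ gives $f_{\nu+1}(\sqrt\nu)\ge\pi^{-1/2}$. Summing over $\mathcal I$ in (A.3), we obtain
$$f_\nu(\chi)\,ED(W')\le2\sqrt{\pi\nu}\;\phi(\chi-t)\,D(\chi t\,\Pi_\beta). \tag{A.5}$$

**Step 3: change of variables.** For now, let $\psi\ge0$ be continuous, with compact support in the open set $\{\Pi\beta\ne0,\ \zeta^T\beta>0\}$. Put $\tau'=\tau/(\tau-1)$ and
$$\bar\psi(\beta,\zeta)=\{E\psi(\beta,\zeta,W')^{\tau'}\}^{1/\tau'}.$$
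The function $\bar\psi$ is also continuous and compactly supported in that set.

Subtract $\varepsilon\ell^T\beta$ from both objectives, where $\ell$ is an independent standard normal vector. Let $\varphi_\varepsilon$ be the density of $\varepsilon\ell$. Parametrize the graph of $\partial H$ by
$$\beta(y)=\operatorname{prox}_H(y),\qquad w(y)=y-\beta(y),\qquad y\in R^p.$$
The map $\beta(\cdot)$ is the gradient of a convex function and is 1-Lipschitz. Its derivative $J(y)$ therefore exists, is symmetric and satisfies $0\preceq J(y)\preceq I$ for almost every $y$.

The perturbed real minimizers correspond to the solutions $y$ of
$$W\beta(y)+w(y)=\varepsilon\ell.$$
Let $I_\varepsilon$ be the expected sum of $\psi$ over these solutions, where those with $W\beta=0$ contribute zero. Apply the area formula for fixed $W$, exchange the integrals, and use (F1) for fixed $y$. Since $W=\zeta\zeta^T+W'$ and $W\beta=(\zeta^T\beta)\zeta$, we get
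$$I_\varepsilon=\iint\varphi_\varepsilon\{(\zeta^T\beta)\zeta+w\}\,f_\nu(\chi)\,\phi_\perp(\zeta_\perp)\,E[\psi(\beta,\zeta,W')D(W')]\,d\zeta\,dy. \tag{A.6}$$
Here $y$ ranges over the points with $\Pi\beta(y)\ne0$, and $\zeta=\chi u+\zeta_\perp$ ranges over $\mathcal V$ with $\chi>0$. The function $\phi_\perp$ is the standard normal density on the range of $\Pi_\beta$.

By (A.2), the perturbed planted minimizers with $s>0$ correspond to the solutions of
$$(\zeta^T\beta)\zeta+w=\varepsilon\ell,\qquad \zeta=tu+g.$$
There is at most one solution, by Step 1. For fixed $g$, the Jacobian in $y$ is $D(\chi t\Pi_\beta)$. For fixed $y$, the vector $\zeta$ has density $\phi(\chi-t)\phi_\perp(\zeta_\perp)$. Let $I_\varepsilon^*$ be the expectation of $\bar\psi$ at the solution, counted as zero if there is none. The area formula gives
$$I_\varepsilon^*=\iint\varphi_\varepsilon\{(\zeta^T\beta)\zeta+w\}\,\phi(\chi-t)\,\phi_\perp(\zeta_\perp)\,\bar\psi(\beta,\zeta)\,D(\chi t\Pi_\beta)\,d\zeta\,dy. \tag{A.7}$$
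Apply Hölder's inequality to the inner expectation in (A.6), and then use (A.4) and (A.5). Comparing with (A.7), we find
$$I_\varepsilon\le C_0I_\varepsilon^*,\qquad C_0=2\sqrt{\pi\nu}\,(3\nu)^{\tau-1}.$$

**Step 4: removing the perturbation.** A closed convex function with a unique minimizer grows at least linearly at infinity. On $\Omega$, the perturbed real problem therefore has minimizers for small $\varepsilon$, and they converge to $\hat\beta$. By Fatou's lemma,
$$E[\psi(\hat\beta,\hat\zeta,\hat W);\Omega]\le\liminf_{\varepsilon\to0}I_\varepsilon.$$

In the planted experiment, consider a limit point of perturbed solutions that lies in the support of $\bar\psi$. The graph of $\partial H$ is closed, so this point satisfies the unperturbed optimality condition with $s>0$. Hence $\Omega^*$ occurs and the point is $(\beta^*,\zeta^*)$. The reverse Fatou lemma and Jensen's inequality give
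$$\limsup_{\varepsilon\to0}I_\varepsilon^*\le E[\bar\psi(\beta^*,\zeta^*);\Omega^*]\le E[\psi(\beta^*,\zeta^*,W^*)^{\tau'};\Omega^*]^{1/\tau'}.$$

We have bounded the integral of $\psi$ under one finite measure by $C_0$ times its $L^{\tau'}$ norm under another. Continuous functions with compact support are dense in $L^{\tau'}$ of the sum of the two measures, so the bound extends to bounded Borel functions. For $0\le\psi\le1$ we have $\psi^{\tau'}\le\psi$, and (A.1) follows. ∎

### A.2. Proof of Theorem 2.1

A linear change of coordinates reduces the problem to $\Sigma=I$. Each $\Gamma_l$ is then the projection onto the orthogonal complement of the first $l$ solutions. Condition on $\hat\mu_d$.

In a real run, define successively
$$U_0=S_n,\qquad \zeta_l=\frac{U_{l-1}\hat\beta_l}{(\hat\beta_l^TU_{l-1}\hat\beta_l)^{1/2}},\qquad U_l=U_{l-1}-\zeta_l\zeta_l^T.$$
By the Cholesky factorization, $B^TS_nB$ is nonsingular exactly when $U_{l-1}\hat\beta_l\ne0$ for all $l$. Moreover, $S_n\hat\beta_l=\sum_{i\le l}\zeta_i\zeta_i^T\hat\beta_l$. Thus $h_{l+1}$ is the same function of the history $(\beta_i,\zeta_i)_{i\le l}$ in the real and planted models.

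Given a history of length $l$, form the matrix
$$S=\sum_{i\le l}\zeta_i\zeta_i^T+W/n,\qquad W\sim W_p(n-2-l,\Gamma_l),$$
and run the real stages $l+1,\dots,L$ on it. Let $Q_l$ be the probability that each of these stages has a unique minimizer with $U_{i-1}\hat\beta_i\ne0$, and that the completed triple $(\hat\mu_d,B,S)$ lies in $\mathcal E$. Evaluate $Q_l$ along Algorithm 1, and set it to zero after a failure. Then $Q_0$ and $EQ_L$ are the two probabilities in (3), conditionally on $\hat\mu_d$.

At stage $l$, apply Lemma A.1 with
$$\nu=n-1-l,\qquad \Pi=\Gamma_{l-1},\qquad H(\beta)=nh_l(\beta)+\frac n2\sum_{i<l}(\zeta_i^T\beta)^2.$$
The matrix $(\zeta_i^T\beta_j)_{i,j<l}$ is triangular with a positive diagonal. Hence $H$ is strictly convex along the span of the earlier solutions, as the lemma requires. The vector $\zeta$ of the lemma is $\sqrt n\zeta_l$. Take $\psi$ to be the indicator that the remaining real stages succeed and end in $\mathcal E$, and take $\tau=2L$. Since $2\sqrt{\pi n}\le3n$, the lemma and Jensen's inequality give
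$$EQ_{l-1}\le(3n)^{2L}(EQ_l)^{1-1/(2L)}.$$
Iterate this bound and use $\{1-1/(2L)\}^L\ge1/2$. We obtain $Q_0\le(3n)^{2L^2}(EQ_L)^{1/2}$. Averaging over $\hat\mu_d$, with one more use of Jensen's inequality, proves (3). ∎

### A.3. Proof of Theorem 2.2

Let $\tilde\beta$ be the refitted direction, and put
$$\tilde\rho=\frac{\mu_d^T\tilde\beta}{(\tilde\beta^T\Sigma\tilde\beta)^{1/2}},\qquad \upsilon=\frac{\{\hat\mu_a-(\mu_1+\mu_2)/2\}^T\tilde\beta}{(\tilde\beta^T\Sigma\tilde\beta)^{1/2}}.$$
Then $R_{\mathcal A}=\frac12\Phi(-\tilde\rho+\upsilon)+\frac12\Phi(-\tilde\rho-\upsilon)$. Since $\hat\mu_a$ is independent of $\tilde\beta$, we have $\upsilon\sim N(0,1/n)$. Outside an event of probability $1/n$,
$$|R_{\mathcal A}-\Phi(-\tilde\rho)|\le\upsilon^2\le2\log n/n.$$

The remaining assertions concern $(\hat\mu_d,B,S_n)$ only. By Theorem 2.1, it suffices to prove them in the planted model with exceptional probability $n^{-2}(3n)^{-4L^2}$. This is achieved by taking $x=C'L\sqrt{\log n}$ in each use of (F2) below, for a large absolute constant $C'$.

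Condition on $\hat\mu_d$ and the planted history. This fixes $\mathcal A$, $\bar S$ and $\bar\beta$. Restrict all vectors and matrices to $\mathcal A$, and choose coordinates in which $\Sigma_{\mathcal A\mathcal A}=I$. Then
$$S^*=N+\Gamma^{1/2}G^TG\Gamma^{1/2}/n,\qquad \bar S=N+(1-\kappa_n)\Gamma.$$
Here $G$ is standard normal with $\nu'=n-2-L$ rows and $p_0$ columns. The matrices $N=\sum\zeta_l\zeta_l^T$ and $I-\Gamma$ are positive semidefinite of rank at most $L$, and $\Gamma\succeq0$. For small $c$ we have $\nu'-p_0\ge\epsilon n/2$.

**Part (1).** On the kernel of $I-\Gamma$, we have $v^TS^*v\ge|Gv|^2/n$. On the kernel of $N$, we have $v^TS^*v\le|G|^2|v|^2/n$. Each kernel has codimension at most $L$. The claim follows from (F2) and the min–max characterization of eigenvalues.

**Part (2).** Let $\mathcal U$ be the span of $\mu_d$, $\hat\mu_d$ and the ranges of $N$ and $I-\Gamma$. Its dimension $r$ is at most $2L+2$. It is invariant under $N$ and $\Gamma$, and it contains $\bar\beta$. On $\mathcal U^\perp$ we have $N=0$ and $\Gamma=I$.

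Split $G=(G_1,G_2)$ and $\tilde\beta=(b_1,b_2)$ according to $\mathcal U\oplus\mathcal U^\perp$. Let $Q$ be the projection onto the orthogonal complement of the columns of $G_2$. Block elimination gives
$$b_1=(N+\Gamma^{1/2}G_1^TQG_1\Gamma^{1/2}/n)^{-1}\hat\mu_d,\qquad b_2=-(G_2^TG_2)^{-1}G_2^TG_1\Gamma^{1/2}b_1.$$
Since $G_1^TQG_1\sim W_r(\nu'-p_0+r,I)$, (F2) yields
$$G_1^TQG_1/n=(1-\kappa_n)I+F,\qquad |F|\le C\delta\le\epsilon/2.$$
We have $\epsilon\Gamma\preceq\bar S$. On $\mathcal U$, the matrix $A=\bar S+\Gamma^{1/2}F\Gamma^{1/2}$ therefore satisfies $A\succeq\bar S/2$. This proves invertibility. It also gives $|A^{-1/2}|^2\le2K$ and $|A^{-1/2}\Gamma^{1/2}|^2\le2/\epsilon$, so that
$$|b_1-\bar\beta|=|A^{-1}\Gamma^{1/2}F\Gamma^{1/2}\bar\beta|\le C\sqrt K\,\delta\,|\bar\beta|. \tag{A.8}$$

Given $G_2$ and $QG_1$, the vector $b_1$ is fixed, and $b_2$ is centered normal with covariance $(b_1^T\Gamma b_1)(G_2^TG_2)^{-1}$. By (F1) and (F2),
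$$|b_2|^2=b_1^T\Gamma b_1\,\frac{\chi^2_{p_0-r}}{\chi^2_{\nu'-p_0+r+1}}=b_1^T\Gamma b_1\Big\{\frac{\kappa_n}{1-\kappa_n}+O(\delta)\Big\}, \tag{A.9}$$
where $\chi_0^2=0$.

Finally, $\tilde\rho=\mu_d^Tb_1/(|b_1|^2+|b_2|^2)^{1/2}$, and $|\mu_d|^2\le\Delta_p$ in the present coordinates. The denominator in (4) is at least $|\bar\beta|$. If $\sqrt{1+K}\,\delta$ is below a small constant depending on $\epsilon$, then (A.8) and (A.9) give
$$|\tilde\rho-\bar\rho|\le C\{(1+K)\Delta_p\}^{1/2}\delta.$$
Otherwise (5) is trivial for large $C$. ∎

### A.4. Proof of Theorem 2.3

We need one elementary inequality. Let $u_1,\dots,u_l$ be orthonormal, and let $\Pi$ project onto their orthogonal complement. Suppose that
$$\|z_i\|\le C,\qquad \langle z_i,u_i\rangle\ge1/C,\qquad \langle z_i,u_j\rangle=0\ \text{ for }j<i.$$
Solving successively for $\langle u_l,v\rangle,\dots,\langle u_1,v\rangle$ gives
$$\|v\|^2\le C'\Big\{\sum_{i\le l}\langle z_i,v\rangle^2+\|\Pi v\|^2\Big\}, \tag{A.10}$$
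where $C'$ depends only on $C$ and $l$. Under Condition (N), $\langle z_i,u_i\rangle=\sigma_i(v_i)/\|\Pi_{i-1}v_i\|>0$. Thus (A.10) applies in $\mathcal H$, and $\bar v$ exists and is unique.

**Part (1).** The optimality condition for (8) says that, almost surely,
$$\Lambda\Big\{(1-\langle\hat m,v_l\rangle)\hat m-\sum_{i\le l}\langle z_i,v_l\rangle z_i\Big\}\in\partial\Big(\sum_j\omega_l(v_{l-1,j})|v^{(j)}|\Big)\Big|_{v=v_l}. \tag{A.11}$$
The left side has the form $x_l-c_l\Lambda v_l$. Here $c_l=\sigma_l(v_l)/\|\Pi_{l-1}v_l\|>0$, and $x_l$ is a linear function of $M,Z_0,\dots,Z_l,v_1,\dots,v_{l-1}$. Hence $v_l$ solves a strongly convex weighted Lasso problem in $R^d$, whose solution is Lipschitz in $x_l$ and in the weights. By induction, $v_l$ has a version that is a Lipschitz function of $(M,Z_0,\dots,Z_l)$ and satisfies (A.11) everywhere.

Now consider Algorithm 1. Represent $\beta$ by $v=\sqrt n\beta$, and use the inner product $\langle v,w\rangle_n=n^{-1}v^T\Sigma w$. Generate $\mu_d$, $\hat\mu_d$ and the $\xi_l$ from $q$ independent copies of $(M,Z_0,\dots,Z_L)$, one for each block. The planted program at stage $l$ is then (8), with $\gamma E$ replaced by $n^{-1}$ times the sum over blocks, and with a factor $\{(n-1-l)/n\}^{1/2}$ on the norm in $\sigma_l$.

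Mark the planted vectors with a star. For an element $v$ of $\mathcal H$, let $v^\circ$ be the vector obtained by evaluating it on each block. Call a sequence $Y_n$ *negligible* if $P(|Y_n|>\varepsilon)$ decays exponentially in $n$ for every $\varepsilon>0$. By Bernstein's inequality, $\langle v^\circ,w^\circ\rangle_n-\langle v,w\rangle$ is negligible whenever $v$ and $w$ have at most linear growth.

We show by induction that stage $l$ fails with exponentially small probability and that $\|v_l^*-v_l^\circ\|_n$ is negligible. Assume this for the earlier stages. By continuity of the Gram–Schmidt process, $u_i^*$ and $z_i^*$ are at negligible distance from $u_i^\circ$ and $z_i^\circ$ for $i<l$. The two vectors of weights are also at negligible distance, since $\omega_l$ is Lipschitz. Together with (A.11), this shows that the planted objective has a subgradient of negligible norm at $v_l^\circ$.

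Except with exponentially small probability, $s_l$ is bounded away from zero on a ball of fixed small radius around $v_l^\circ$. On that ball, (A.2) and (A.10) show that the objective is strongly convex, with a constant independent of $n$. A convex function with these two properties has its minimizer in the ball, at negligible distance from $v_l^\circ$. This completes the induction.

Let $\mathcal A^\circ$ be the set of coordinates at which $|v_L^\circ|>\theta$. There is no atom at $\theta$, so $\mathcal A^\circ$ differs from $\{|v_L^*|>\theta\}$ in a negligible fraction of the coordinates. The latter set and $\mathcal A$ are nested, and both have size $\kappa n$ up to a negligible fraction. Hence $|\mathcal A\triangle\mathcal A^\circ|/n$ is negligible.

The orthogonal projection $\mathsf P$ onto vectors supported by the selected coordinates acts separately on each block. By truncation and Bernstein's inequality, a negligible fraction of the blocks contributes negligibly to the squared norms of the vectors involved. The Gram matrix of
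$$\mathsf Pm,\quad \mathsf P\hat m,\quad \mathsf Pu_l,\quad \mathsf Pz_l\qquad(l\le L)$$
therefore differs negligibly from its counterpart in $\mathcal H$.

In $\mathcal H$, the vector $\bar v$ satisfies
$$(1-\kappa)\bar v=\mathsf P\hat m-\sum_l\langle z_l,\bar v\rangle\mathsf Pz_l+(1-\kappa)\sum_l\langle u_l,\bar v\rangle\mathsf Pu_l,$$
and $\sqrt n\bar\beta$ satisfies the same equation with the planted vectors and $\kappa_n$. Taking inner products with $z_l$ and $u_l$ gives a linear system of order $2L$, whose coefficients are entries of the Gram matrix. The limiting system is nonsingular by (A.10). Also $\bar v\ne0$, because $\kappa>0$ and the coordinates of $M+Z_0$ are almost surely nonzero. Thus $\bar\rho-\rho$ is negligible. By (A.10), $K$ is bounded except with exponentially small probability.

Both conclusions transfer to regular real runs by Theorem 2.1, applied conditionally on $\mu_d$ and then averaged using Jensen's inequality. Since $\Delta_p$ is bounded, Theorem 2.2 completes the proof of part (1).

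**Part (2).** Truncating $g_1$ gives a constant $C$ such that
$$\sigma_1(v)\ge\tfrac12\|v\|-CE|v|_1.$$
The penalty in (8) controls $E|v|_1$, so the sublevel sets of (8) are bounded in $\mathcal H$. The objective is continuous and convex, and it therefore has a minimizer $v_1$.

Suppose that $\sigma_1(v_1)\le0$. The term $\frac12(\sigma_1)_+^2$ then has zero gradient at $v_1$, so
$$(1-\langle\hat m,v_1\rangle)(M+Z_0)\in\alpha\,\partial|v_1|_1\quad\text{almost surely.}$$
Since $Z_0$ is unbounded, this forces $\langle\hat m,v_1\rangle=1$. The inclusion then gives $v_1=0$, a contradiction. Hence $\sigma_1(v_1)>0$, and in particular $\kappa_1>0$.

The vector $x_1$ in the proof of part (1) contains the term $-\sigma_1(v_1)Z_1$, so it has a density. For each active set and sign pattern, the nonzero part of $v_1$ is an invertible affine function of the corresponding coordinates of $x_1$. The coordinates of $v_1$ therefore have no nonzero atoms, and a suitable $\theta$ exists for every $\kappa<\min(1,\kappa_1)$.

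It remains to check regularity. The program (1)–(2) is a Lasso problem with $n-1$ observations whose design has a joint density. Such a problem has a unique solution almost surely (Tibshirani, 2013, Lemma 4). If $S_n\hat\beta_1=0$, then $\hat\beta_1$ minimizes $h_1$ alone. By the same lemma, $h_1$ has an almost surely unique minimizer. That minimizer is independent of $S_n$, and it is nonzero when $|\hat\mu_d|_\infty>\alpha/\sqrt n$, an event whose probability tends to one. A fixed nonzero vector lies in the kernel of $S_n$ with probability zero. The run is thus regular with probability tending to one, and part (1) gives the result. ∎
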